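# Empirical Bernstein Inequalities with Gaussian Tails for U-Statistics with Unbounded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an empirical Bernstein inequality for U-statistics whose kernel is only assumed to be nonnegative. For $n$ independent observations and every $r\ge 5/2$, a U-statistic $\hat U$ of order $m\ge2$ exceeds its mean by more than $r\hat s+12m^2r^2\hat U/n$ with probability at most $\frac{5}{2r}e^{-r^2/2}$. Here $\hat s$ is a standard error of jackknife type. No upper bound, moment condition or common distribution is required. The failure probability is within a factor $7.3$ of the standard normal tail, and we show that the order $m^2$ cannot be lowered. For bounded kernels, the result sharpens the conditional-variance inequality of Peel, Anthoine and Ralaivola and the leading term of the later inequality of Maurer and Pontil. We discuss applications to ranking and to kernels that are rarely nonzero.

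## 1 Introduction

Many learning problems measure performance on pairs or tuples of observations. In ranking [7], a scoring function $h$ is judged on two labelled points through a loss such as

$$\ell^{\rm rank}=\mathbb 1_{\{(y-y')(h(x)-h(x'))<0\}}\qquad\text{or}\qquad \ell^{\rm sur}=\big(1-(y-y')(h(x)-h(x'))\big)^2 .$$

The empirical risk is then a U-statistic, and one wants confidence limits for its mean that can be computed from the sample. Peel, Anthoine and Ralaivola [17] obtained such limits in the form of empirical Bernstein inequalities, which adapt to the unknown variance.

These inequalities and their successors [13, 16] still need the range of the kernel. This excludes $\ell^{\rm sur}$, and it gives no information on a mean smaller than the range divided by $n$. They also lose in confidence. A deviation of $r$ standard errors is assigned a probability of order $e^{-r^2/2}$, while the normal tail has order $e^{-r^2/2}/r$.

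The inequality proved here has three features.

- (i) It is entirely empirical: the range is replaced by the observed value of the U-statistic, and the kernel need only be nonnegative.
- (ii) Its failure probability is the normal tail up to an absolute constant, uniformly in the sample size, the order, the kernel and the distributions.
- (iii) Its remainder has the best order in $m$ that (i) and (ii) allow.

We know of no earlier inequality for U-statistics with both (i) and (ii). For a kernel unbounded above, the result is a lower confidence limit only, since no useful upper limit exists in that generality [4]. For bounded kernels it gives an interval.

Section 2 sets the notation and reviews earlier inequalities. Section 3 proves the new inequality and examines its optimality. Section 4 gives two applications.

## 2 Background

### 2.1 Notation

Throughout, $2\le m\le n$ and $Z_1,\dots,Z_n$ are independent. The letter $S$ ranges over the $m$-element subsets of $\{1,\dots,n\}$, and $Z_S:=(Z_i)_{i\in S}$. For an array $\beta=(\beta_S)$ and $i\ne j$, let

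$$u_i(\beta):=\sum_{S\ni i}\beta_S,\qquad u_{ij}(\beta):=\sum_{S\ni i,j}\beta_S .$$

Sums over $i\neq j$ run over ordered pairs. For a vector $y$, $|y|$ is its Euclidean norm and $y^+,y^-$ are its coordinatewise positive and negative parts. We write $\bar\Phi$ for the standard normal tail and put $\varphi(x):=e^{-x}-1+x$.

### 2.2 U-statistics and Tail Inequalities

**Definition 1.** A *nonnegative generalized U-statistic* of order $m$ is a sum

$$\hat U:=\sum_S f_S(Z_S),$$

where the $f_S$ are measurable with values in $[0,\infty)$. Its mean is $\theta:=\mathbb E\hat U$. The *classical case* [9] is that of identically distributed observations and $f_S=q/\binom nm$, for a symmetric kernel $q\ge0$.

*Remark* 1. The definition includes weighted and incomplete U-statistics. In the classical case, $\Sigma_q^2$ denotes the variance of $q(Z_1,\dots,Z_m)$ and $\sigma_q^2$ the variance of $\mathbb E[q(Z_1,\dots,Z_m)\mid Z_1]$. If $\Sigma_q^2<\infty$, then $\sqrt n(\hat U-\theta)$ is asymptotically normal with variance $m^2\sigma_q^2\le m\Sigma_q^2$ [9].

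The closest earlier results are the following.

**Theorem 1** (Empirical inequalities for bounded kernels [17, 13]). *Consider the classical case with $0\le q\le1$. Each of the bounds below holds with probability at least $1-\delta$. For $n\ge 2m$ a multiple of $m$, Peel et al. give*

$$|\hat U-\theta|\le\sqrt{\frac{2m\hat\Sigma_q^2}{n}\ln\frac4\delta}+\frac{5m}{n}\ln\frac4\delta, \tag{1}$$

$$|\hat U-\theta|\le\sqrt{\frac{2m^2\hat\sigma_q^2}{n}\ln\frac8\delta}+\frac{m(5\sqrt m+b_m)}{n}\ln\frac8\delta . \tag{2}$$

*Here $\hat\Sigma_q^2$ is a U-statistic of order $2m$ used to estimate $\Sigma_q^2$, $\hat\sigma_q^2$ is the average of $q(Z_S)q(Z_T)$ over $|S\cap T|=1$, and $b_m=2^{m+3}m^{m-1}+\frac23m^{-2}$ is the constant of Arcones [1]. With an estimate $\hat v$ of the variance of $\hat U$ based on $n+1$ observations, Maurer and Pontil give*

$$\hat U-\theta\le\sqrt{2\hat v\ln\frac2\delta}+\frac{8m/3+10m^2}{n}\ln\frac2\delta . \tag{3}$$

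*Remark* 2. Nguyen [16] refines the constants in (1). Minsker and Yao [15] treat bounded kernels of growing order in terms of population variances. Gaussian approximations for Studentized U-statistics [11, 19] allow unbounded kernels, but their errors depend on unknown moments. For sample means, Gaffke's statistic gives finite-sample tests under nonnegativity alone (see [14]). The factor $1/r$ was recovered for bounded sums by Talagrand [20], and for self-normalized sums of symmetric variables by Pinelis [18].

The proof of our inequality uses one outside result.

**Theorem 2** (Modified logarithmic Sobolev inequality [6, Theorem 6.6]). *Let $Y,Y_1,\dots,Y_n$ be bounded measurable functions of the sample such that $Y_i$ does not depend on $Z_i$. Then*

$$\mathbb E[Ye^Y]-\mathbb E e^Y\ln\mathbb Ee^Y\le\mathbb E\Big[e^Y\sum_i\varphi(Y-Y_i)\Big].$$

*Example* 1. Let $q(z,z')=\mathbb 1_{\{z=z'\}}$, with observations uniform on $K$ letters, so that $\theta=1/K$. The relative error of $\hat U$ is small once $n\gg\sqrt K$. Yet the remainders in (1)–(3) exceed $\theta$ until $n$ is of order $K$.

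## 3 Main Results

We start with a lemma on random functions of a parameter $\lambda$. It bounds the time, measured in $\ln\lambda$, that such a function spends above a given level. This will let us choose $\lambda$ from the data without a union bound.

**Lemma 1** (Occupation lemma). *Let $F(\lambda)$, $0\le\lambda\le\Lambda$, be measurable functions of the sample, bounded below by a constant, with $F(0)=0$. Assume the following.*

*(a) The map $\lambda\mapsto F(\lambda)$ is Lipschitz with an integrable Lipschitz constant, and $F(\lambda)\le\lambda g$ for some integrable $g$ with $\mathbb Eg=0$.*

*(b) For each $\lambda\in(0,\Lambda)$ there are variables $F_i$, with $F_i$ not depending on $Z_i$, such that the differences $d_i:=F(\lambda)-F_i$ satisfy $d_i\le\frac12$ and, whenever $F'(\lambda)$ exists,*

$$\sum_i\max\{\varphi(d_i),d_i^2/2\}\le F(\lambda)-\lambda F'(\lambda).$$

*Let $\ell\ge1/4$. For $s>\ell$ put $w(s):=\big((1-2(s-\ell))^+\big)^2$ and $D(s):=\ell-sw(s)$. For $s\le\ell$ put $D(s):=0$. Then $D$ is nonnegative and nondecreasing, and*

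$$\mathbb E\int_0^\Lambda D(F(\lambda))\,\frac{d\lambda}{\lambda}\le e^{-\ell}. \tag{4}$$

*Proof.* On $[0,\frac12]$, the function $x\mapsto(\ell+x)(1-2x)^2$ starts at $\ell$ and has derivative $(1-2x)(1-6x-4\ell)\le0$. This proves the claims about $D$.

Let $\Psi(s):=e^s$ for $s\le\ell$ and $\Psi(s):=e^\ell\big(1+\int_\ell^sw\big)$ for $s>\ell$. This function is nondecreasing, Lipschitz and continuously differentiable. Put $J(\lambda):=\mathbb E\Psi(F(\lambda))$. By (a), Fubini's theorem and dominated convergence, $J$ is Lipschitz and $J'=\mathbb E[\Psi'(F)F']$ for almost every $\lambda$. Also $J(0)=1$ and

$$J(\lambda)\le\mathbb E\Psi(\lambda g)=1+o(\lambda)\qquad(\lambda\downarrow0). \tag{5}$$

Fix $\lambda$ at which $F'$ exists almost surely, and let $Y:=\min(F,\ell)$ and $Y_i:=\min(F_i,\ell)$. If $F\le\ell$, then $Y-Y_i$ lies between $0$ and $d_i$, so $\varphi(Y-Y_i)\le\varphi(d_i)$. If $F>\ell$, then $d_i\le\frac12$ gives

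$$Y-Y_i=\big(d_i-(F-\ell)\big)^+\le\sqrt{w(F)}\,d_i^+,$$

and $\varphi(x)\le x^2/2$ for $x\ge0$. In both cases, (b) yields

$$e^Y\sum_i\varphi(Y-Y_i)\le\Psi'(F)(F-\lambda F').$$

Since $Ye^Y-F\Psi'(F)=e^\ell D(F)$, Theorem 2 gives, for almost every $\lambda$,

$$\lambda J'(\lambda)+e^\ell\,\mathbb ED(F(\lambda))\le N\ln N,\qquad N:=\mathbb Ee^Y\le J(\lambda). \tag{6}$$

We claim that $J\le1$. Otherwise $J>1$ on some interval $(\lambda_0,\lambda_1]$ with $J(\lambda_0)=1$. There (6) gives $\lambda J'\le J\ln J$, so $\lambda^{-1}\ln J(\lambda)$ is positive and nonincreasing. But it tends to $0$ as $\lambda\downarrow\lambda_0$, by continuity if $\lambda_0>0$ and by (5) if $\lambda_0=0$. This is a contradiction.

Hence $N\ln N\le0$. Dividing (6) by $\lambda$ and integrating bounds the left side of (4) by $e^{-\ell}(J(0)-J(\Lambda))\le e^{-\ell}$. $\square$

### 3.1 Empirical Bernstein Inequalities

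**Definition 2.** With $f=(f_S(Z_S))_S$, the *empirical standard error* $\hat s\ge0$ is given by

$$\hat s^2:=\sum_i\Big(u_i(f)-\frac mn\hat U\Big)^2+\frac1{m-1}\sum_{i\ne j}u_{ij}(f)^2 .$$

In the classical case, let $\hat q_i$ be the average of $q(Z_S)$ over $S\ni i$, and $\hat q_{ij}$ its average over $S\ni i,j$. Then

$$\hat s^2=\frac{m^2}{n}\Big(\hat\sigma^2+\frac{m-1}{n-1}\hat\tau^2\Big),\qquad \hat\sigma^2:=\frac1n\sum_i(\hat q_i-\hat U)^2,\qquad\hat\tau^2:=\frac{\sum_{i\ne j}\hat q_{ij}^2}{n(n-1)}. \tag{7}$$

Up to the factor $n(n-1)/(n-m)^2$, the term $m^2\hat\sigma^2/n$ is the jackknife variance estimate [2].

**Theorem 3** (Empirical Bernstein inequality with Gaussian tail). *For every nonnegative generalized U-statistic and every $r\ge5/2$,*

$$\mathbb P\Big\{\hat U-\theta>r\hat s+\frac{12m^2r^2}{n}\,\hat U\Big\}\le\frac5{2r}\,e^{-r^2/2}\le7.3\,\bar\Phi(r). \tag{8}$$

*Proof.* The second inequality follows from $\bar\Phi(r)\ge\frac{r}{1+r^2}(2\pi)^{-1/2}e^{-r^2/2}$. The first is trivial if $\theta$ is $0$ or $\infty$, so assume $0<\theta<\infty$. Set $g:=\hat U-\theta$, $\eta:=m^2\theta/n$ and $\Lambda:=7/(60\eta)$. Define

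$$v(\beta):=\sum_i\Big(u_i(\beta)-\frac mn\theta\Big)^2+\frac1{m-1}\sum_{i\ne j}u_{ij}(\beta)^2,$$

$$F(\lambda):=\max_{0\le\beta_S\le f_S(Z_S)}\Big\{\lambda\Big(\sum_S\beta_S-\theta\Big)-\frac{\lambda^2}2(1+12\eta\lambda)\,v(\beta)\Big\}. \tag{9}$$

The maximization allows large terms of $\hat U$ to be truncated. Steps 1–4 check the hypotheses of Lemma 1, and Step 5 applies it.

*Step 1: condition (a).* We have $F(0)=0$ and $F(\lambda)\le\lambda g$, and the choice $\beta=0$ gives a constant lower bound. For each sample, $F$ is a maximum of cubics with bounded coefficients, so it is Lipschitz on $[0,\Lambda]$. Where it is differentiable, its derivative equals that of the cubic attached to any maximizer $\beta$. Thus

$$F'=\sum_S\beta_S-\theta-\lambda(1+18\eta\lambda)v(\beta),\qquad F-\lambda F'=\frac{\lambda^2}{2}(1+24\eta\lambda)\,v(\beta). \tag{10}$$

Comparison of $\beta$ with $0$ gives $\lambda v(\beta)\le2\hat U+\lambda v(0)$. Hence $|F'|\le C(1+\hat U)$ for a deterministic $C$, and (a) holds.

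*Step 2: deleting one observation.* Fix $\lambda\in(0,\Lambda)$ and put

$$t:=\frac{\lambda m\theta}n,\qquad\varepsilon:=mt=\eta\lambda,\qquad\gamma:=1+12\varepsilon,\qquad\kappa:=t+\frac{\gamma t^2}2,\qquad a:=\gamma m\kappa .$$

Since $\varepsilon\le7/60$ and $m\ge2$,

$$\gamma\le2.4,\qquad t\le\kappa\le1.07\,t\le0.54\,\varepsilon,\qquad\gamma\varepsilon\le a\le2.57\,\varepsilon\le0.3 . \tag{11}$$

In the variable $\alpha=\lambda\beta$, the objective in (9) is the concave quadratic

$$G(\alpha)=\sum_S\alpha_S-\lambda\theta-\frac\gamma2\Big(\sum_i(u_i(\alpha)-t)^2+\frac1{m-1}\sum_{i\ne j}u_{ij}(\alpha)^2\Big).$$

Let $F_i$ be $\kappa$ plus the maximum of $G$ over the feasible arrays that vanish on all $S\ni i$. Then $F_i$ does not depend on $Z_i$, and $d_i:=F-F_i\ge-\kappa$.

From now on, $\alpha$ is a maximizer of $G$ over the whole box. Write

$$c_i:=u_i(\alpha),\qquad y_i:=c_i-t,\qquad M_{ij}:=u_{ij}(\alpha),\qquad M_{ii}:=0,$$

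$$H:=\frac1{m-1}\sum_{i,j}M_{ij}^2,\qquad Q^2:=|y|^2+H .$$

The matrix $M$ is symmetric, with $0\le M_{ij}\le c_j$ and $\sum_jM_{ij}=(m-1)c_i$. By (10), $F-\lambda F'=(1+24\varepsilon)Q^2/2$ whenever $F'$ exists.

To bound $d_i$ from above, set $\alpha_S$ to zero for all $S\ni i$. This changes $c_i$ to $0$, lowers every other $c_j$ by $M_{ij}$, and does not increase $H$. Using the resulting array in the definition of $F_i$ gives

$$d_i\le y_i-\frac\gamma2y_i^2+\gamma X_i,\qquad X_i:=\sum_jM_{ij}p_{ij},\qquad p_{ij}:=\Big(\frac{M_{ij}}2-y_j\Big)^+ . \tag{12}$$

Note that $p_{ij}\le(t-c_j/2)^+\le t$.

To bound $d_i$ from below, let $\alpha'$ be feasible and vanish on all $S\ni i$. Because the feasible set is a box, $\partial_SG(\alpha)(\alpha'_S-\alpha_S)\le0$ for each $S$. Expand $G$ around $\alpha$ and use this for $S\not\ni i$. All second-order terms are nonpositive, and we keep only the one in $u_i$. This gives

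$$G(\alpha)-G(\alpha')\ge\sum_{S\ni i}\alpha_S\,\partial_SG(\alpha)+\frac\gamma2c_i^2=c_i-\gamma c_iy_i-\gamma(My)_i-\gamma R_i+\frac\gamma2c_i^2,$$

where

$$R_i:=\frac1{m-1}\sum_{S\ni i}\alpha_S\sum_{j,j'\in S}M_{jj'}\ge0,\qquad\sum_iR_i=mH .$$

Maximizing $G(\alpha')$ and subtracting $\kappa$, we obtain

$$d_i\ge y_i-\frac\gamma2y_i^2-\gamma(My^+)_i-\gamma R_i . \tag{13}$$

*Step 3: the interaction terms.* We first show that

$$|X|\le\tfrac54\,\varepsilon Q. \tag{14}$$

If $y_j<0$, then $M_{ij}\le c_j\le t$ and $p_{ij}^2\le\frac54(M_{ij}^2+y_j^2)$. If $y_j\ge0$, then $p_{ij}^2\le tM_{ij}/2$. In both cases,

$$M_{ij}p_{ij}^2\le\tfrac54\big(tM_{ij}^2+M_{ij}(y_j^-)^2\big).$$

When $y_j<0$ we also have $\sum_iM_{ij}\le(m-1)t$. Therefore

$$\sum_{i,j}M_{ij}p_{ij}^2\le\tfrac54\,\varepsilon\,(H+|y^-|^2)=\tfrac54\,\varepsilon\,(Q^2-|y^+|^2).$$

By Cauchy–Schwarz, $c_i\le t+y_i^+$ and $p_{ij}\le t$,

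$$X_i^2\le(m-1)c_i\sum_jM_{ij}p_{ij}^2\le\varepsilon\sum_jM_{ij}p_{ij}^2+\varepsilon y_i^+X_i .$$

Summing over $i$,

$$|X|^2\le\tfrac54\varepsilon^2(Q^2-|y^+|^2)+\varepsilon|y^+||X|\le\tfrac54\varepsilon^2Q^2+\tfrac15|X|^2,$$

which proves (14).

Next, let $\psi(b):=b^2/2$ for $0\le b\le\kappa$ and $\psi(b):=\kappa b-\kappa^2/2$ for $b>\kappa$. For $0\le x\le\kappa$ and $b\ge0$,

$$xb\le x^2/2+\psi(b),\qquad(\kappa+b)\psi(b)\le\tfrac98\kappa b^2 .$$

Since $d_i^-\le\kappa$ and $c_i\le\kappa+y_i^+$, it follows that

$$\begin{aligned}\langle d^-,My^+\rangle&\le(m-1)\sum_ic_i\Big(\tfrac12(d_i^-)^2+\psi(y_i^+)\Big)\\&\le(m-1)\kappa\Big(\tfrac12|d|^2+\tfrac12\langle d^-,y^+\rangle+\tfrac98|y|^2\Big).\end{aligned} \tag{15}$$

*Step 4: condition (b).* Multiply (12) by $d_i^+$ and (13) by $-d_i^-$, and sum over $i$. With $d_i^-\le\kappa$, this gives

$$|d|^2\le\langle d,y\rangle+\gamma|d||X|+\gamma\langle d^-,My^+\rangle+\gamma\kappa\big(\tfrac12|y|^2+mH\big).$$

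We have $\langle d,y\rangle\le|d|Q-2\langle d^-,y^+\rangle$. As $a\le0.3$, the negative term absorbs the contribution of $\langle d^-,y^+\rangle$ in (15). Inserting (14) and (15) therefore yields

$$\big(1-\tfrac a2\big)|d|^2\le\big(1+\tfrac54a\big)|d|Q+\tfrac98aQ^2 .$$

The quadratic $(1-\frac a2)x^2-(1+\frac54a)x-\frac98a$ has exactly one positive root. At $x=1+3a$ its value is $\frac18a+\frac94a^2-\frac92a^3\ge0$. Hence, by (11),

$$|d|^2\le(1+3a)^2Q^2\le(1+7.71\varepsilon)^2Q^2\le(1+22.4\,\varepsilon)Q^2 .$$

For $x\ge-\kappa$ one has $\varphi(x)\le\frac{x^2}{2(1-\kappa/3)}$, and $\kappa/3\le0.18\,\varepsilon$. Thus

$$\sum_i\max\{\varphi(d_i),d_i^2/2\}\le\frac{1+22.4\,\varepsilon}{1-0.18\,\varepsilon}\cdot\frac{Q^2}2\le(1+24\varepsilon)\frac{Q^2}2=F-\lambda F' .$$

Finally, $X_i\le(m-1)t(t+y_i)$. Inserting this in (12) and maximizing over $y_i$,

$$d_i\le\frac{(1+\gamma(m-1)t)^2}{2\gamma}+\gamma(m-1)t^2\le\frac{(1+\gamma\varepsilon)^2}{2\gamma}\le\frac{(1+2.4\varepsilon)^2}{2(1+12\varepsilon)}\le\frac12 .$$

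So (b) holds.

*Step 5: conclusion.* Let $A$ be the event in (8). On $A$ we have $0<g\le\hat U$ and $\theta\le\hat U$. Moreover,

$$\omega:=\frac{12m^2r^2\hat U}{ng}\in(0,1),\qquad\hat s\le(1-\omega)\frac gr .$$

Because $\sum_iu_i(f)=m\hat U$,

$$v(f)=\hat s^2+\frac{m^2g^2}n\le\frac{g^2}{r^2}\Big((1-\omega)^2+\frac\omega{12}\Big).$$

For $x\in[-1,1]$ let $\lambda_x:=(r+x)r/g$. Since $r+1\le1.4\,r$, we have $\eta\lambda_x\le7\omega/60$, and in particular $\lambda_x<\Lambda$. Also

$$(1+1.4\,\omega)\Big((1-\omega)^2+\frac\omega{12}\Big)\le1-0.6\,\omega+0.2\,\omega\le1 .$$

Taking $\beta=f$ in (9), we find that on $A$

$$F(\lambda_x)\ge(r+x)r-\frac{(r+x)^2}2=\frac{r^2-x^2}2 .$$

Apply Lemma 1 with $\ell=(r^2-1)/2$. Then

$$D\Big(\frac{r^2-x^2}2\Big)=\frac{r^2-1-r^2x^4+x^6}2,$$

which is even and nonnegative on $[-1,1]$. Using $\frac1{r+x}+\frac1{r-x}\ge\frac2r$, we obtain on $A$

$$\int_0^\Lambda D(F(\lambda))\frac{d\lambda}\lambda\ge\int_{-1}^1\frac{r^2-1-r^2x^4+x^6}{2(r+x)}\,dx\ge\frac1r\Big(\frac{4r^2}5-\frac67\Big)\ge0.66\,r .$$

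By (4), $\mathbb P(A)\le\sqrt e\,e^{-r^2/2}/(0.66\,r)$, and $\sqrt e/0.66<5/2$. $\square$

**Corollary 1** (Bounded kernels). *In the classical case with $0\le q\le1$, for every $r\ge5/2$, with probability at least $1-\frac5re^{-r^2/2}$,*

$$|\hat U-\theta|\le\frac{rm}{\sqrt n}\sqrt{\hat\sigma^2+\frac{m-1}{n-1}}+\frac{12m^2r^2}n . \tag{16}$$

*Proof.* Apply Theorem 3 to $q$ and to $1-q$. Both kernels have the same $\hat\sigma$, and both have $\hat\tau\le1$. $\square$

*Remark* 3. Corollary 1 implies (2) for all $m\ge2$ and $\delta\le1/3$. Two independent uniform $m$-sets containing $i$ share a further index with probability at most $(m-1)^2/(n-1)$. Hence

$$\hat\sigma^2+\frac{m-1}{n-1}\le\hat\sigma_q^2+\frac{m^2}n .$$

With $r^2=2\ln(8/\delta)$, we obtain (2) with $25m^2$ in place of $m(5\sqrt m+b_m)>2^{m+3}m^m$, and with failure probability at most $\delta/4$.

For $\delta\le0.04$, the choice $r^2=2\ln(1/\delta)$ already makes the probability in (8) at most $\delta$, against $2\ln(2/\delta)$ in (3). As $\delta\to0$, one may take $r^2=2\ln(1/\delta)-\ln\ln(1/\delta)+O(1)$, which is also the expansion of the squared normal quantile.

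The new bound is not smaller on every sample. The constant $12$ has not been optimized, and the remainder in (3) is the smaller one when $\hat U$ is near $1$. Inequality (1), which uses the larger variance $\Sigma_q^2$, has a remainder linear in $m$. Section 3.2 shows that such a remainder is impossible in (8).

*Remark* 4. The proofs in [12, 13, 17] combine a Bernstein inequality with a deviation bound for the variance estimate. Here the population variance may be infinite, and it never appears. Lemma 1 builds on Herbst's argument [6] and on its Hamilton–Jacobi version due to Bobkov, Gentil and Ledoux [5]. The added step is to cap the exponent and keep the resulting gain. Improvements of Markov's inequality along a semigroup, in a different setting, are the subject of [8]. The truncation in (9) is related in spirit to the deletion method [10]. Uncentered sums of squared local contributions were used for Poisson U-statistics in [3].

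### 3.2 Optimality of the Tail and of the Remainder

**Proposition 1.** *The following hold in the classical case.*

*(i) Fix $m$, $r$, the kernel and the distribution, with $\mathbb Eq^2<\infty$ and $\sigma_q>0$. As $n\to\infty$, $\sqrt n\,\hat s\to m\sigma_q$ in probability, and the probability in (8) tends to $\bar\Phi(r)$.*

*(ii) Suppose that (8) holds with $C_m$ in place of $12m^2$, for all $n$, all $r\ge5/2$, all distributions and all nonnegative kernels of order $m$. Then $C_m\ge m^2/50$ for all sufficiently large $m$.*

*Proof.* (i) Given $Z_i$, the variable $\hat q_i$ is a U-statistic of order $m-1$ in $n-1$ observations. Hoeffding's variance bound [9] gives

$$\mathbb E\big(\hat q_i-\mathbb E[\hat q_i\mid Z_i]\big)^2\le\frac{m-1}{n-1}\Sigma_q^2 .$$

With the law of large numbers, this shows that $\hat\sigma\to\sigma_q$ in probability. Also $\mathbb E\hat\tau^2\le\mathbb Eq^2$. Both claims now follow from (7) and asymptotic normality.

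(ii) Let $k:=m-1\ge4$ and take observations in $\{0,1,2\}$. For a small rational $x>0$, define probability vectors $p$ and $p'$ by

$$p_1=x,\qquad p_2=4x/k^2,\qquad p_1'=e^{4/k}p_1,\qquad p_2'=e^{-4}p_2,$$

with the remaining masses at $0$. The observations have law $p'$. Let $q=1$ on $(0,\dots,0)$, let $q=B$ on tuples made of $k$ ones and a single two, and let $q=0$ elsewhere. Choose $B$ so that

$$T:=Bmp_2p_1^k=Bmp_2'(p_1')^k\qquad\text{equals}\qquad mp_0^kp_1/k .$$

Let $E_n$ be the event that the empirical distribution is $p$, and let $n\to\infty$ along values for which this is possible. Stirling's formula gives $\mathbb P(E_n)=e^{-nI+O(\ln n)}$, where $I:=\sum_jp_j\ln(p_j/p_j')$.

On $E_n$, the statistics $\hat U$ and $\hat s$ are constant. We have $\hat U\to p_0^m+T$, while $\theta=(p_0')^m+T$. The quantity $nu_i(f)$ tends to $mp_0^k$ if $Z_i\in\{0,1\}$, and to $T/p_2\ge mp_0^k$ if $Z_i=2$. The sum over pairs in $\hat s^2$ is $O(n^{-2})$. Hence $\lim n\hat s^2\le T^2/p_2$.

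Take $r^2=2nI'$ with $I'>I$. For large $n$, $E_n$ is more probable than the assumed inequality permits a violation to be, so the deviation bound holds on $E_n$. Letting $n\to\infty$ and then $I'\downarrow I$ gives

$$p_0^m-(p_0')^m\le\sqrt{2IT^2/p_2}+2C_mI\,(p_0^m+T).$$

As $x\to0$, we have $T/x\to m/k$ and $I/x\to I_m:=\varphi(-4/k)+4\varphi(4)/k^2$. Dividing by $x$ and passing to the limit,

$$m\Big(e^{4/k}-1-\frac{4(1-e^{-4})}{k^2}\Big)\le m\sqrt{I_m/2}+2C_mI_m .$$

As $m\to\infty$, the left side tends to $4$ and $m^2I_m\to20+4e^{-4}<20.1$. Therefore

$$\liminf_{m\to\infty} \frac{C_m}{m^2}\ge\frac{4-\sqrt{10.05}}{40.2}>\frac1{50}.\qquad\square$$

## 4 Applications and Discussion

In both applications, $r\ge5/2$ is chosen so that $\frac5{2r}e^{-r^2/2}\le\delta$.

### 4.1 Test Set Bounds

Let a scoring function be evaluated on $n$ held-out i.i.d. points with binary labels. Write $R$ and $\hat R$ for its true and empirical misranking risks. Theorem 3, applied to $1-\ell^{\rm rank}$, shows that with probability at least $1-\delta$,

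$$R\le\hat R+\frac{2r}{\sqrt n}\sqrt{\hat\sigma^2+\frac{1-\hat R}{n-1}}+\frac{48r^2(1-\hat R)}n .$$

Here $\hat\sigma^2$ is the empirical variance of the numbers $N_i/(n-1)$, where $N_i$ counts the misranked pairs containing point $i$. The sorting procedure of [17] produces all these counts in time $O(n\ln n)$.

For the unbounded loss $\ell^{\rm sur}$, Theorem 3 gives a lower confidence limit with no assumption on the scores. This is enough to reject a model whose surrogate risk exceeds a prescribed target.

### 4.2 Sparse Kernels and Networks

In Example 1 we have $\hat\tau^2=\hat U$ and $\mathbb E\hat\sigma^2\le\theta/(n-1)$. By (7), $\mathbb E\hat s^2\le8\theta/(n(n-1))$. The expected radius in (8), divided by $\theta$, is therefore at most

$$r\sqrt{\frac{8K}{n(n-1)}}+\frac{48r^2}n .$$

For fixed $\delta$, the lower confidence limit is thus accurate in relative terms once $n\gg\sqrt K$. Theorem 1 needs $n\gg K$ for the same conclusion. The threshold $\sqrt K$ is the right one for this statistic, since for $n\ll\sqrt K$ the sample contains no collision with probability tending to one.

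Theorem 3 also covers subgraph counts in random graphs generated from independent vertex labels and independent edge variables, when each edge depends only on its own variable and the labels of its endpoints. Let $Z_i$ consist of the label of vertex $i$ and the variables of the pairs $\{j,i\}$ with $j<i$. The number of copies of an $m$-vertex pattern on the vertex set $S$ is then a nonnegative function of $Z_S$. Inequality (8) applies whatever the edge density.

## 5 Conclusion

Nonnegativity and independence suffice for an empirical Bernstein inequality for U-statistics whose failure probability matches the normal tail up to an absolute constant. The observed value of the statistic takes the place of the range of the kernel, at a cost of order $m^2$ that cannot be avoided. We have not determined the best values of the constants $12$ and $7.3$, nor whether (8) remains true when the sum over pairs is removed from $\hat s^2$. Lemma 1 is not specific to U-statistics and may apply to other self-normalized functions of independent variables.
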